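\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Local Minimization of Transformed $L_1$ Penalty: Worst-Case Complexity of Local Minimizers and of the Difference of Convex Function Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solvers for the transformed $l_1$ (TL1) penalty in compressed sensing do not attempt global minimization. They look for a local minimizer or a stationary point, usually by the difference of convex function algorithm (DCATL1) started at the $l_1$ solution. We study the worst-case complexity of these tasks for every fixed rational parameter $a>0$, with rational data written in binary.
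For the constrained model, finding any local minimizer is PLS-complete, although this task takes polynomial time for $l_0$, $l_p$ and $l_1$.
For the unconstrained model at a critical regularization parameter, it is NP-hard even for nearly orthogonal matrices. In both settings, approximating a stationary point to an accuracy given in binary is CLS-hard.
Next, we prove that deciding whether constrained DCATL1, with exactly solved subproblems and no cap on the number of iterations, recovers a given signal is PSPACE-complete. This holds for signals with two nonzero entries that are both the unique sparsest solution and the unique global TL1 minimizer. Hence no criterion in the polynomial hierarchy, such as a null space property or a dual certificate, characterizes its success unless that hierarchy equals PSPACE. Successful recovery in dimension $N$ can take $2^{\Omega(N)}$ iterations.
The lower bounds extend to reweighted $l_1$ minimization and to the logarithmic and exponential penalties. The instances are specially constructed, and most use exponentially separated scales. We make no claim about random matrices.
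\end{abstract}

\noindent\textbf{Keywords:} Transformed $l_1$ penalty, local minimizers, difference of convex function algorithm, reweighted $l_1$ minimization, PLS-completeness, PSPACE-completeness.

\section{Introduction}

Compressed sensing \cite{CRT,Don} asks for a sparse vector $x\in\R^N$ given a matrix $A$ and the measurements $y=Ax$. Finding the sparsest solution is NP-hard \cite{Nat}. One therefore chooses a penalty $P(x)=\sum_i\rho(|x_i|)$ and solves the constrained model
\begin{equation}\label{cons}
\min_{x\in\R^N} P(x)\quad\text{s.t.}\quad Ax=y,
\end{equation}
or the unconstrained model
\begin{equation}\label{uncons}
\min_{x\in\R^N} f(x)=\tfrac12\|Ax-y\|_2^2+\lambda P(x).
\end{equation}
For the $l_1$ norm, both are solvable in polynomial time. Recovery of one signal is characterized by a dual certificate, and recovery of all $s$-sparse signals by the null space property (NSP) \cite{CDD}.

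Concave penalties often recover more signals in experiments. A prominent example is the transformed $l_1$ (TL1) function \cite{LF,ZX}
\[
\rho_a(t)=\frac{(a+1)t}{a+t},\qquad t\ge0,
\]
which passes from $l_0$ to $l_1$ as $a$ runs from $0$ to $\infty$. Global minimization with such penalties is well understood. Its uniform success is characterized by a generalized NSP \cite{TW}, and it is strongly NP-hard \cite{CGW}.

The experiments, however, do not compute global minimizers. Put $\alpha=\rho'(0+)$ and $\varphi(x)=\alpha\|x\|_1-P(x)$, and define the convex surrogates
\[
G_x(z)=\alpha\|z\|_1-\ip{\nabla\varphi(x)}{z},\qquad W_x(z)=\sum_i\rho'(|x_i|)\,|z_i| .
\]
The difference of convex function algorithm (DCA, \cite{PL}) for (\ref{cons}) is
\begin{equation}\label{dca}
x^0=0,\qquad x^{k+1}\in\arg\min\{G_{x^k}(z):Az=y\}.
\end{equation}
For TL1 this is the constrained DCATL1 of Zhang and Xin \cite{ZX}. With $W$ in place of $G$, it is reweighted $l_1$ minimization \cite{CWB}. In both cases $x^1$ is an $l_1$ minimizer.

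Zhang and Xin showed that local minimizers select independent columns of $A$ and that limit points of unconstrained DCATL1 are stationary. They also noted that the constrained iteration converges finitely. Sufficient conditions for recovery by such iterations are known under the NSP \cite{YX} and, for a two-step variant, for Gaussian matrices \cite{KXAH}. Two basic questions remain. {\it Can a local minimizer always be computed efficiently? Is there an analogue of the NSP, or of the dual certificate, that tells exactly when the algorithm recovers a signal?}

We treat the following class of penalties.

\begin{cond}\label{cond}
The function $\rho\in C^1[0,\infty)$ has $\rho(0)=0$, and:
\begin{enumerate}
\item[(i)] $\rho'$ is nonnegative, nonincreasing and convex;
\item[(ii)] $\rho'(t)=\alpha-\kappa t+O(t^2)$ as $t\to0+$, with rational $\alpha,\kappa>0$.
\end{enumerate}
We call $\rho$ \emph{strict} if $\rho'$ is strictly decreasing, and hence positive.
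\end{cond}

TL1 with rational $a>0$ is strict, with $\alpha=(a+1)/a$ and $\kappa=2(a+1)/a^2$. So are the logarithmic and exponential (PiE) penalties with rational parameters. The MCP \cite{MCP} satisfies Condition \ref{cond} but is not strict. Throughout, the penalty is fixed and satisfies Condition \ref{cond}, and all data are rational and written in binary.

In this paper, we answer both questions negatively under standard complexity assumptions: {\bf finding any local minimizer of the constrained TL1 model is PLS-complete, and deciding whether DCATL1 recovers a given 2-sparse signal is PSPACE-complete.} Here PLS is the class of local search problems with polynomial time improvement steps \cite{JPY}, and PSPACE is the class of problems solvable with polynomial memory. Stationary points that need not be minimizers turn out to be hard for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS1}.

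The closest earlier results concern other objectives. For $l_p$ with $0<p<1$, basic feasible solutions are local minimizers, so one is easy to find \cite{GJY}. For general quadratic programs, testing local minimality \cite{MK} and finding a local minimizer \cite{AZ} are NP-hard, and finding a KKT point is CLS-complete \cite{FGHS2}. Our NP-hardness and CLS-hardness theorems transfer these results and ideas. They do not settle local minimization of (\ref{cons}), where local minimality can be tested by linear programming, and for this we give a direct construction. PSPACE-completeness of an algorithm's outcome is known for the simplex method \cite{FS} and the $k$-means method \cite{RW}. We know of no earlier PLS- or PSPACE-completeness result for sparse recovery with concave penalties.

In section 2, we embed concave quadratic programs in (\ref{cons}) by rescaling columns, and classify local minimizers and stationary points. In section 3, we make DCATL1 run an arbitrary space-bounded computation. Section 4 compares penalties, and section 5 concludes. Two longer proofs are in the appendices.

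\section{TL1 Models and Their Local Minimizers}

By Condition \ref{cond}, $\varphi$ is convex, $\nabla\varphi$ is $\kappa$-Lipschitz, and there is a constant $C$ with
\begin{equation}\label{taylor}
0\le\rho'(t)-\alpha+\kappa t\le Ct^2\qquad(t\ge0).
\end{equation}
As in \cite{ZX}, let $\partial P(x)=\alpha\,\partial\|x\|_1-\nabla\varphi(x)$. A feasible $x$ is \emph{stationary} for (\ref{cons}) if $\partial P(x)$ meets the range of $A^T$. Since $\partial P(x)=\partial G_x(x)=\partial W_x(x)$, this says that $x$ minimizes $G_x$, or equivalently $W_x$, on the feasible set. A point is stationary for (\ref{uncons}) if $0\in A^T(Ax-y)+\lambda\partial P(x)$.

A solution of $Ax=y$ is \emph{basic} if the columns on its support are independent. For a strict penalty, every local minimizer of (\ref{cons}) is stationary and basic \cite[section 2.2]{ZX}. Indeed, $P$ is locally strictly concave along any null vector supported in $\operatorname{supp}x$. The surrogates are locally affine along such a vector, and they are coercive for a strict penalty. So the minimizers of a surrogate then form a polytope whose vertices are basic.

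\subsection{Polytopes with Short Descriptions}

A \emph{description} of a polytope $K$ is a nonempty bounded polyhedron $\{\zeta:g_j(\zeta)\ge0,\ j\in J\}$, with rational affine $g_j$, together with a rational affine map from it onto $K$. Products, affine images and additional linear constraints are described in the obvious way. We need three known constructions. They are Balas's formulation of a union \cite{Bal}, the reflection method of Ben-Tal and Nemirovski \cite{BN} (see also \cite{KP}), and the linear relaxation of a circuit (see \cite{Yan}).

\begin{lem}\label{tools}
Descriptions of the following polytopes can be computed in time polynomial in the given descriptions, in $m$, and in the circuit, respectively. The number of inequalities is linear in the total number given, in $m$, and in $n$ plus the number of gates, respectively.
\begin{enumerate}
\item[(i)] The \emph{join} $\conv(K_1\cup\dots\cup K_q)$ of described polytopes. Each vertex of its description is mapped into some $K_i$.
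\item[(ii)] The polygon $H_m=\conv\{(j,j^2):j=0,\dots,2^m-1\}$.
\item[(iii)] For a circuit $S:\{\pm1\}^n\to\{\pm1\}^n$, a polytope $C_S\subset[-1,1]^{2n}$ that contains all pairs $(\sigma,S(\sigma))$ and satisfies
\begin{equation}\label{lip}
\|Y-S(\sigma)\|_1\le\Gamma\|X-\sigma\|_1\qquad\text{for all }(X,Y)\in C_S,\ \sigma\in\{\pm1\}^n,
\end{equation}
where $\Gamma$ has polynomially many bits.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Give each description its own variables, multiply its constant terms by a weight $\theta_i\ge0$, require $\sum_i\theta_i=1$, and add the images. By boundedness, the $i$th variables vanish when $\theta_i=0$. So each point is a convex combination of points at which $\theta$ is a unit vector.

(ii) Let $d=2^m-1$. The affine map $(t,r)\mapsto(d-t,\,r+d(d-2t))$ sends $(j,j^2)$ to $(d-j,(d-j)^2)$. The set
\[
\{(t+s,\,r+ds):(t,r)\in H_{m-1},\ 0\le s\le d-2t\}
\]
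is convex, and it is the union of the segments joining points of $H_{m-1}$ to their images. Hence it equals $H_m$. Each level adds one variable and two inequalities.

(iii) Use NAND gates and rescale all wires to $[0,1]$. For a gate with inputs $e,e'$ and output $e''$, impose $\max(1-e,1-e')\le e''\le\min(1,2-e-e')$. If both inputs are within $\delta$ of Boolean values, the output is within $2\delta$ of the correct value. So $\Gamma=n2^{\#\text{gates}}$ works.
\end{proof}

For $h=2^{-m}$, let $\psi_h$ be the piecewise linear interpolant of $t^2$ at the points of $h\mathbb Z$. Then
\begin{equation}\label{psi}
t^2\le\psi_h(t)\le t^2+h^2,\qquad \partial\psi_h(t)\subset[2t-h,\,2t+h].
\end{equation}
The set $\{(t,q):\psi_h(t)\le q\le1\}$ is the join of an affine image of $H_{m+1}$ and the point $(1,1)$. It therefore has a description of size polynomial in $m$.

\subsection{Embedding by Column Scaling}

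\begin{defin}
A \emph{standard program} consists of a rational affine space $E=\{w:Bw=y\}$, a partition $I\cup J$ of the coordinates, and a rational vector $c$ supported on $J$. We require that $\sum_{I}w_i$ and $\sum_Jw_j$ equal positive constants $\Lambda_I$ and $\Lambda_J$ on $E$, and that $\Pi=E\cap\R^N_+$ is nonempty. The objective is
\[
\Psi(w)=\ip cw-\tfrac12\|w_I\|_2^2 .
\]
We write $\mathcal F(\bar w)$ for the face of $\Pi$ on which $\ip{\nabla\Psi(\bar w)}{\cdot}$ is smallest. It depends only on $\bar w_I$.
\end{defin}

Let $K$ be a described polytope of points $(u,r)$, where $r$ is a scalar, and let $R_i>0$ be rational bounds for $|u_i|$ on $K$. We associate a standard program with $K$. Add one redundant inequality so that $\sum_jg_j$ is a positive constant. Put
\[
w_J=(g_j(\zeta))_j,\qquad w_I=(R_i+u_i(\zeta),\ R_i-u_i(\zeta))_i ,
\]
and let $E$ be the set of these vectors as $\zeta$ ranges over its whole space. Boundedness makes $\zeta\mapsto w_J$ injective, so $\Pi$ is affinely isomorphic to the description. Since $\sum_Jw_j$ is a nonzero constant, every affine function of $\zeta$ is a linear function of $w_J$. Choose $c$ with $r=\ip cw$. For $w,\bar w\in E$ we then have
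\begin{equation}\label{proj}
\Psi(w)=r-\|u\|_2^2-\sum_iR_i^2,\qquad \ip{\nabla\Psi(\bar w)}{w}=r-2\ip{\bar u}{u}-2\sum_iR_i^2 .
\end{equation}
We call $(\bar u,\bar r)\in K$ \emph{stationary in $K$} if it minimizes $r-2\ip{\bar u}{u}$ over $K$.

For a standard program and $\tau>0$, define
\begin{equation}\label{scale}
d_i=\tau^2\ \ (i\in I),\qquad d_j=\tau^3+\frac\kappa\alpha\tau^4c_j\ \ (j\in J),\qquad D=\operatorname{diag}(d),\qquad A=BD^{-1}.
\end{equation}
The solutions of $Ax=y$ are the vectors $Dw$ with $w\in E$.

\begin{lem}\label{embed}
Given a standard program and a rational $\gamma>0$, one can compute in polynomial time a rational $\tau_0>0$ such that the following hold for $0<\tau\le\tau_0$.
\begin{enumerate}
\item[(a)] Suppose that $\bar w=0$, or that $\bar w\in\Pi$ agrees on $I$ with a vertex of $\Pi$. Let $G$ be $G_{D\bar w}$ or $W_{D\bar w}$. For every $w\in E$ there is $w'\in\mathcal F(\bar w)$ with
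\[
G(Dw)-G(Dw')\ge\tau^5\|w-w'\|_1 .
\]
In particular, every minimizer of $G$ on $\{Ax=y\}$ lies in $D\mathcal F(\bar w)$.
\item[(b)] Suppose that $\rho$ is strict and $D\bar w$ is stationary for (\ref{cons}). Then $\bar w\in\Pi$, and $\ip{\nabla\Psi(\bar w)}{\bar w-w}\le\gamma$ for all $w\in\Pi$. If $D\bar w$ is also basic, then $\bar w$ is a vertex and $\bar w\in\mathcal F(\bar w)$.
\item[(c)] If $w^*$ is the unique minimizer of $\Psi$ on $\Pi$, then $Dw^*$ is the unique global minimizer of (\ref{cons}).
\end{enumerate}
\end{lem}

\begin{proof}
Standard estimates for rational linear systems \cite{Sch} give a computable number $H$, with polynomially many bits and independent of $\tau$, that bounds the following quantities:
the entries of basic solutions of $Bw=y$ and the reciprocals of their nonzero entries; the reciprocals of nonzero differences of $\Psi$ between vertices; and the Hoffman constants \cite{Hof} used below. Constants in $O(\cdot)$ are of the same kind. So each requirement that $\tau$ be small can be met with polynomially many bits.

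Let $\|\bar w\|_\infty\le H$. By (\ref{taylor}) and (\ref{scale}),
\begin{equation}\label{weights}
d_i\,\rho'(d_i|\bar w_i|)=
\begin{cases}
\alpha\tau^2-\kappa\tau^4|\bar w_i|+O(\tau^6),&i\in I,\\
\alpha\tau^3+\kappa\tau^4c_i+O(\tau^6),&i\in J.
\end{cases}
\end{equation}
Write $t_-=\max(-t,0)$. Then $W_{\bar x}(x)=\sum_i\rho'(|\bar x_i|)(x_i+2(x_i)_-)$. For $\bar x\ge0$ we also have $G_{\bar x}(x)=\sum_i\rho'(\bar x_i)x_i+2\alpha\|x_-\|_1$. The leading terms in (\ref{weights}) contribute a constant on $E$. So in either case, for $w\in E$,
\begin{equation}\label{form}
G(Dw)=\text{const}+\kappa\tau^4\ip{\nabla\Psi(|\bar w|)+e}{w}+\Theta(w).
\end{equation}
Here $e=O(\tau^2)$ does not depend on $w$, the function $\Theta$ vanishes on $\Pi$, and $\Theta(w)\ge\alpha\tau^3\|w_-\|_1$. Hoffman's bound gives $w''\in\Pi$ with $\|w-w''\|_1\le H\|w_-\|_1$. Therefore
\begin{equation}\label{step1}
G(Dw)-G(Dw'')\ge\big(\alpha\tau^3/H-O(\tau^4)\big)\|w-w''\|_1\ge\tau^5\|w-w''\|_1 .
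\end{equation}

(a) The vector $\nabla\Psi(\bar w)$ has polynomial size. Hoffman's bound therefore gives $w'\in\mathcal F(\bar w)$ with $\|w''-w'\|_1\le H\ip{\nabla\Psi(\bar w)}{w''-w'}$. By (\ref{form}),
\[
G(Dw'')-G(Dw')\ge\kappa\tau^4\big(1/H-O(\tau^2)\big)\|w''-w'\|_1\ge\tau^5\|w''-w'\|_1 .
\]
Now add (\ref{step1}).

(b) The point $D\bar w$ minimizes $W_{D\bar w}$, so it is a convex combination of basic solutions. Thus $\|\bar w\|_\infty\le H$. Then (\ref{step1}) gives $\bar w\in\Pi$, and (\ref{form}) gives the inequality with $O(\tau^2)\le\gamma$ on the right. A basic point of $\Pi$ is a vertex, and (a) applies to it.

(c) For basic $w$, integration of (\ref{weights}) gives
\[
P(Dw)=\alpha\big(\tau^2\|w_I\|_1+\tau^3\|w_J\|_1\big)+\kappa\tau^4\Psi(|w|)+O(\tau^6).
\]
The first term is constant on $\Pi$, and it is larger by at least $2\alpha\tau^3/H$ at basic points outside $\Pi$. The point $w^*$ is a vertex, since $\Psi$ is concave. So $Dw^*$ is strictly the best basic solution.

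Any solution $x$ can be written as $x'+z$, where $z$ lies in a closed orthant containing $x$, and $x'$ is a convex combination of basic solutions in that orthant. Monotonicity and concavity give $P(x)\ge P(x')\ge P(Dw^*)$. Equality forces $x'=Dw^*$. It then forces $z=0$, because the entries of $Dw^*$ are small and $\rho'>0$ near zero.
\end{proof}

\subsection{Local Minimizers of Constrained Model}

The following problem, called \textsc{Localopt}, is PLS-complete \cite{JPY,FGHS1}. One is given a circuit $S_0$ that maps bit strings to strings of the same length, and a circuit $V_0$ that maps them to nonnegative integers. The task is to find a string $b$ with $V_0(S_0(b))\le V_0(b)$. The next lemma is proved in appendix A.

\begin{lem}\label{gadget}
Given an instance of \textsc{Localopt}, one can in polynomial time either solve it or describe polytopes $K_0,K_1\subset[-1,1]^{3n}\times\R$ with the following property. Suppose that $(U,r)\in K_0\cup K_1$ is stationary in $\conv(K_0\cup K_1)$, and write $U=(U_1,U_2,U_3)$ with $U_j\in\R^n$. Then for some $j$, all entries of $U_j$ exceed $1/2$ in modulus, and the leading bits of $\operatorname{sign}U_j$ solve the instance.
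\end{lem}

\begin{theo}[Local minimizers, constrained model]\label{pls}
For every strict penalty, it is PLS-hard to find a vector $\hat x$ such that $\|\hat x-x\|_\infty\le\frac14\|x\|_\infty$ for some basic stationary point $x$ of (\ref{cons}). For TL1 with any rational $a>0$, finding a local minimizer of (\ref{cons}) is PLS-complete.
\end{theo}

\begin{proof}
Describe the join of $K_0$ and $K_1$, take its standard program with all $R_i=1$, and apply (\ref{scale}). By Lemma \ref{embed}(b), a basic stationary point is $x=Dw$ for a vertex $w\in\mathcal F(w)$. By Lemma \ref{tools}(i) and (\ref{proj}), its image $(U,r)$ satisfies the hypothesis of Lemma \ref{gadget}. The entries of $x_I$ are the numbers $\tau^2(1\pm U_{j,i})$, and $\|x\|_\infty\le2\tau^2$ for small $\tau$. So $\hat x$ determines $U$ to within $1/2$. Testing the three sign vectors yields a solution of \textsc{Localopt}.

For membership in PLS, let $x$ be a basic solution. Linear programming decides whether $x$ is the unique feasible minimizer of $G_x$, and otherwise finds a basic minimizer $x'\ne x$. In the latter case, strict convexity of $\varphi$ gives
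\[
P(x')-P(x)<G_x(x')-G_x(x)\le0 .
\]
In the former case, the polyhedral function $G_x$ grows at least linearly away from $x$ on the feasible set. Since $P(z)-P(x)\ge G_x(z)-G_x(x)-\frac\kappa2\|z-x\|_2^2$, the point $x$ is then a local minimizer. For TL1, basic solutions and their penalty values have polynomially many bits. So these values can be scaled and rounded to integers without changing their order, and we have a PLS problem.
\end{proof}

\begin{rmk}
A restricted isometry assumption on $A$ alone does not remove the hardness. Repeat each coordinate $m$ times, which multiplies $P$ by $m$. Take for $A$ the orthogonal projector whose kernel is the direction space of the new feasible set. Null vectors are constant on blocks of length $m$. So the Cauchy--Schwarz inequality gives $(1-s/m)\|z\|_2^2\le\|Az\|_2^2\le\|z\|_2^2$ for all $s$-sparse $z$. For any fixed $\delta>0$, a polynomial $m$ achieves $m\ge N^{1-\delta}$. This is consistent with recovery theory, because $y$ is not promised to have a very sparse representation.
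\end{rmk}

Stationary points that are not basic may be easier to find, but they are still hard. The next theorem is proved in appendix B.

\begin{theo}[Stationary points, constrained model]\label{cls}
For every strict penalty, the following problem is CLS-hard. Given a solvable system $Ax=y$ and $\epsilon>0$ in binary, find a vector within distance $\epsilon$ of a stationary point of (\ref{cons}).
\end{theo}

\subsection{Local Minimizers of Unconstrained Model}

The function $f$ in (\ref{uncons}) is convex when $A^TA\succeq\lambda\kappa\,\mathrm{Id}$. Hardness appears arbitrarily close to this region.

\begin{theo}[Unconstrained model]\label{unc}
Fix $\lambda=1/\kappa$ and $\delta>0$, and consider square matrices with $\|A^TA-\mathrm{Id}\|_2\le\delta$.
\begin{enumerate}
\item[(i)] It is NP-hard to find the support of some local minimizer of (\ref{uncons}), or to approximate some local minimizer $x$ with error at most $\frac12\|x\|_2$.
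\item[(ii)] It is CLS-hard to find a vector within distance $\epsilon$ of a stationary point of (\ref{uncons}), where $\epsilon$ is given in binary.
\end{enumerate}
\end{theo}

\begin{proof}
For a symmetric matrix $Q$, a vector $b$ and a small $\tau>0$, put
\begin{equation}\label{near}
A=\mathrm{Id}+\tfrac\tau2Q,\qquad y=A^{-1}(\lambda\alpha\one-\tau^3b),\qquad Z=A^2-\mathrm{Id}=\tau Q+\tfrac{\tau^2}4Q^2 .
\end{equation}
Then $A^T(Ax-y)=x+Zx-\lambda\alpha\one+\tau^3b$. Since $\partial P$ is bounded, a stationary point $x$ is $O(1)$ as $\tau\to0$. If $x_i<0$, stationarity gives
\[
0=x_i-\lambda\rho'(|x_i|)-\lambda\alpha+O(\tau)<0,
\]
which is impossible. So $x\ge0$. Let $\chi(t)=\lambda(\rho'(t)-\alpha+\kappa t)$, which lies in $[0,\lambda Ct^2]$ by (\ref{taylor}). Stationarity now implies
\begin{equation}\label{compl}
(Zx)_i+\tau^3b_i+\chi(x_i)\ge0,\qquad\text{with equality if }x_i>0 .
\end{equation}
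Multiplying by $x_i$ and summing gives
\begin{equation}\label{copos}
x^TQx+\tau^2\ip bx\le0 .
\end{equation}

For (i) we use copositivity, as in \cite{MK,AZ}. Take a graph with adjacency matrix $T$ and an integer $m\ge2$. By the Motzkin--Straus theorem \cite{MS}, the minimum of $w^T(\mathrm{Id}+T)w$ on the unit simplex is the reciprocal of the stability number. Put $Q=(m-\frac12)(\mathrm{Id}+T)-\one\one^T$ and $b=0$.

If there is no stable set of size $m$, then $x^TQx>0$ for all nonzero $x\ge0$. By (\ref{copos}), zero is the only stationary point. If there is such a set, its indicator $w$ has $w^TQw=-m/2$, so $w^TZw<0$ for small $\tau$. Then $f(tw)-f(0)=\frac12t^2w^TZw+O(t^3)$ is negative for small $t>0$, and zero is not a local minimizer. A local minimizer exists because $f$ is coercive. Either kind of output in (i) reveals whether it is zero.

Part (ii) is proved in appendix B.
\end{proof}

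\section{DC Algorithm and Sparse Recovery}

We now follow the iteration (\ref{dca}) from its prescribed start. A \emph{run} is any sequence that it permits, with either surrogate and any choice among tied minimizers. A run \emph{recovers} $x^*$ if $x^k=x^*$ for all large $k$.

We reduce from the following problem. One is given a circuit $S:\{\pm1\}^n\to\{\pm1\}^n$, built so that it never changes the first bit from $+1$ to $-1$, and a string $\sigma^0$. The instance \emph{accepts} if the first bit of $S^j(\sigma^0)$ is $+1$ for some $j$. In that case some $j\le2^n$ works. This problem is PSPACE-complete, because $S$ can be the transition map of a polynomial space Turing machine whose first bit records acceptance.

\subsection{Algorithm for Constrained Model}

The first step is a polytope on which repeated linear minimization carries out the computation. The vertices of a parabolic polygon act as a clock. Two registers $X$ and $Y$ are alternately written and erased.

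\begin{lem}\label{machine}
Let $\varepsilon=1/(4n)$ and $T=4\cdot2^n+1$. One can describe in polynomial time a polytope $K$ of points $(u,r)$, with $u=(\varepsilon X,\varepsilon Y,t)$, such that each step of
\[
u^0=0,\qquad (u^{k+1},r^{k+1})=\arg\min_{(u,r)\in K}\ r-2\ip{u^k}{u}
\]
has a unique minimizer. Moreover $t^k=\min(k,T)$ and $X^{4j+1}=S^{2j}(\sigma^0)$ for $0\le j\le2^n$. Every $X^k$ is either $0$ or $S^j(\sigma^0)$ for some $j\le k/2$.
\end{lem}

\begin{proof}
Let $K$ be the convex hull of the points $(\varepsilon X,\varepsilon Y,t,\ t^2-2t)$ with $t\in\{1,\dots,T\}$ and $X,Y\in[-1,1]^n$, subject to the following rules. For $t=1$ we require $(X,Y)=(\sigma^0,0)$. For $t\ge2$ we require
\[
\begin{array}{c|cccc}
t\bmod4&2&3&0&1\\\hline
\text{rule}&(X,Y)\in C_S&X=0&(Y,X)\in C_S&Y=0
\end{array}
\]
For one residue class, the hull is the product of a register polytope and an affine image of $H_n$. So $K$ is the join of five described pieces.

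At a generating point, the objective equals
\[
(t-t^k-1)^2-2\varepsilon^2\big(\ip{X^k}{X}+\ip{Y^k}{Y}\big)
\]
up to a constant. The second term varies by at most $8n\varepsilon^2<1$. So a minimizer has $t=\min(t^k+1,T)$, and it maximizes the correlation with the old registers under the rule for that time. A sign vector is the only maximizer of its own correlation on the cube. By (\ref{lip}), $C_S$ evaluates $S$ exactly on sign vectors. Starting from $t\equiv1$, the registers therefore pass uniquely through
\[
(\sigma,0)\to(\sigma,S\sigma)\to(0,S\sigma)\to(S^2\sigma,S\sigma)\to(S^2\sigma,0).
\]
They remain fixed from time $T$ on.
\end{proof}

\begin{theo}[Recovery by DCA]\label{pspace}
Let $\rho$ satisfy Condition \ref{cond}. From $(S,\sigma^0)$ one can compute in polynomial time a matrix $A$ and a 2-sparse vector $x^*$ such that, with $y=Ax^*$:
\begin{enumerate}
\item[(i)] $x^*$ is the unique sparsest solution and the unique global minimizer of (\ref{cons});
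\item[(ii)] if the instance accepts, every run recovers $x^*$;
\item[(iii)] otherwise, every run has $\|x^k-x^*\|_2\ge\frac13\|x^*\|_2$ for all $k$.
\end{enumerate}
For TL1, with ties broken by any fixed polynomial time rule that selects a basic minimizer of the subproblem, deciding whether (\ref{dca}) recovers a given $x^*$ is PSPACE-complete. There are also instances, with $N\to\infty$, on which every run recovers $x^*$ but only after $2^{\Omega(N)}$ steps.
\end{theo}

\begin{proof}
We attach a 2-sparse apex to the polytope of Lemma \ref{machine}. The apex will become attractive exactly when $u_1=\varepsilon X_1$ is positive.

\emph{Step 1: the pyramid.} Let $\Omega\ge1$ bound $|r|+2\|u\|_2\|u'\|_2$ over all $(u,r),(u',r')\in K$. Form the standard program $(E,I,J,c)$ of $K$ with all $R_i\ge1$, and take $R_1$ so large that
\[
R_1\ge\max(10,\max_iR_i),\qquad \varepsilon R_1>\Omega,\qquad \Lambda_I=2\sum_iR_i\le2.5R_1 .
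\]
Add a coordinate $s$ that vanishes on $E$, and put $J'=J\cup\{s\}$. Let $w^*$ have the entry $\Lambda_I$ in the coordinate that holds $R_1+u_1$, the entry $\Lambda_J$ in coordinate $s$, and zeros elsewhere. Let $E'$ be the affine hull of $E$ and $w^*$. Define $c_s$ by
\[
\ip c{w^*}=R_1\Lambda_I-2\sum_iR_i^2+\frac{\varepsilon\Lambda_I}2=2\sum_iR_i(R_1-R_i)+\frac{\varepsilon\Lambda_I}2>\Omega .
\]
Then $(E',I,J',c)$ is a standard program.

A point of $E'$ has the form $\tilde w+(1-\theta)w^*$, with $\tilde w\in\operatorname{span}E$ and $\theta=\sum_J\tilde w_j/\Lambda_J$. On $\operatorname{span}E$, the part $\tilde w_J$ determines $\tilde w$. If the point is nonnegative, then $\tilde w_J\ge0$ and $0\le\theta\le1$. So either $\tilde w=0$ or $\tilde w/\theta\in\Pi$. The new polytope is therefore $\Pi'=\conv(\Pi\cup\{w^*\})$. Apply (\ref{scale}) to this program and put $x^*=Dw^*$.

\emph{Step 2: proof of (i).} Every point of $E'$ has a nonzero entry in $I$ and another in $J'$. Suppose that it has no others. If $w_J=0$, the point is $w^*$. Otherwise $w_s=0$, so the point lies in $E$. Then each pair $R_i\pm u_i$ contains a nonzero entry, which is too many. So $x^*$ is the unique sparsest solution.

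For $w\in\Pi$, (\ref{proj}) gives
\[
\Psi(w^*)-\Psi(w)\le-\frac{\Lambda_I}2(\Lambda_I-2R_1-\varepsilon)-\sum_iR_i^2+\Omega<0 .
\]
By concavity, $w^*$ is the unique minimizer of $\Psi$ on $\Pi'$, and $\mathcal F(w^*)=\{w^*\}$. Lemma \ref{embed}(c) completes (i).

\emph{Step 3: the runs.} At $\bar w=0$, the linear cost is $r\le\Omega$ on $\Pi$ and exceeds $\Omega$ at $w^*$. So $\mathcal F(0)$ is the face of $\Pi$ lying over $(u^1,r^1)$. For $\bar w,w\in\Pi$, (\ref{proj}) gives
\[
\ip{\nabla\Psi(\bar w)}{w^*-w}=\Lambda_I\Big(\frac\varepsilon2-\bar u_1\Big)-\big(r-2\ip{\bar u}{u}\big).
\]
This is positive if $\bar u_1\le0$ and negative if $\bar u_1=\varepsilon$.

Now let $\bar w\in\Pi$ lie over $(u^k,r^k)$. It agrees on $I$ with every vertex of the face over that point, so Lemma \ref{embed}(a) applies. If $X^k_1\le0$, then $\mathcal F(\bar w)$ is the face over $(u^{k+1},r^{k+1})$. If $X_1^k=1$, then $\mathcal F(\bar w)=\{w^*\}$. Thus every run follows Lemma \ref{machine} until $X_1=1$. It then moves to $x^*$ and stays there. This proves (ii).

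If the instance does not accept, the coordinate $\tau^2(R_1-u_1)$ is at least $0.9\tau^2R_1$ for all $k\ge1$. It vanishes at $x^*$, and $\|x^*\|_2\le2.6\tau^2R_1$ for small $\tau$. This proves (iii).

\emph{Step 4: the remaining claims.} There are at most $2^N$ basic solutions, each of polynomial size. Under a fixed rule, the TL1 iteration therefore recovers $x^*$ if and only if $x^{2^N}=x^{2^N+1}=x^*$. This can be checked in polynomial space.

Finally, let $S$ be a binary counter on $n-1$ bits that starts at zero and sets the first bit on overflow. It has $O(n)$ gates, so $N=O(n)$. By Lemma \ref{machine}, $X_1^k=1$ requires $k\ge2^n$.
\end{proof}

\begin{rmk}
Recovery criteria such as the NSP and dual certificates apply a bounded number of quantifiers to objects of polynomial size, followed by a polynomial time test. By Theorem \ref{pspace}, no criterion of this form is necessary and sufficient for DCATL1 to recover a given signal, unless the polynomial hierarchy equals PSPACE.
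\end{rmk}

\begin{rmk}
Sparsity two is the smallest possible. Let $x^*$ be 1-sparse and let the iterates be basic. If $k\ge1$ and $x^k\ne x^*$, then $x^k$ vanishes on the support of $x^*$, by independence of its columns. Hence
\[
G_{x^k}(x^k)\le P(x^k)\le P(x^1)<\alpha\|x^1\|_1\le\alpha\|x^*\|_1=G_{x^k}(x^*),
\]
and $x^{k+1}\ne x^*$. So a 1-sparse signal is recovered at the first step or never.
\end{rmk}

\subsection{Stopping Rules}

Implementations stop when the absolute or relative change of the iterate is small. The steps above are tiny, so such a test would cut the computation short. For TL1 this can be prevented, because the penalty is bounded.

\begin{theo}[Large steps]\label{large}
For TL1, statements (i)--(iii) of Theorem \ref{pspace} and the $2^{\Omega(N)}$ bound also hold with a 3-sparse $x^*$ and the following additional property. On accepting instances, every step until $x^*$ is reached satisfies
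\[
\|x^{k+1}-x^k\|_2\ge\max\big(1,\tfrac13\|x^{k+1}\|_2\big).
\]
\end{theo}

\begin{proof}
The weights of the join in Lemma \ref{machine} give an affine function $\ell$ on $E'$ that equals $1$ on the pieces with odd $t$, equals $2$ on those with even $t$, and vanishes at $w^*$. Let $L=\tau^{-6}$. Append to each solution $Dw$ the two coordinates $L\ell(w)$ and $3L-L\ell(w)$, which are nonnegative on $\Pi'$. This pair always has a nonzero entry. By subadditivity it contributes at least $\rho_a(3L)$ to $P$. Both bounds are attained at $w^*$, so (i) persists. In particular, a run that reaches $x^*$ stays there, since $P$ cannot increase.

At the first step the two new weights are equal, so the pair adds a constant to the linear part of (\ref{form}). At later steps before $x^*$ is reached, the pair equals $(L,2L)$ or $(2L,L)$. Its weights are then at most $a(a+1)/L^2$, so it changes $e$ in (\ref{form}) by $O(\tau^2)$. In all these cases it adds to $\Theta$ a nonnegative function that vanishes on $\Pi'$. So Lemma \ref{embed}(a) and Step 3 are unchanged.

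The pair alternates between $(L,2L)$ and $(2L,L)$ while the clock advances, and it equals $(0,3L)$ at $x^*$. These three points have mutual distances at least $\sqrt2L$ and norms at most $3L$. The other coordinates are $O(\tau^2)$, and the inequalities follow.
\end{proof}

\begin{rmk}\label{fptas}
A test on the objective behaves differently. Let $\operatorname{gap}(x)=G_x(x)-\min_{Az=y}G_x(z)$. For $k\ge1$ we have $P(x^k)-P(x^{k+1})\ge\operatorname{gap}(x^k)$. So DCATL1 with basic iterates finds a basic point of gap at most $\epsilon$ within $1+(a+1)N/\epsilon$ steps. No method achieves this in time polynomial in the input size and $\log(1/\epsilon)$, unless all PLS problems are solvable in polynomial time. Indeed, the gap of a basic point has polynomially many bits, so a sufficiently small gap is zero, and Theorem \ref{pls} applies.
\end{rmk}

\subsection{Algorithm for Unconstrained Model}

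The unconstrained DCATL1 of \cite{ZX} has a proximal parameter, which we call $\mu$. It reads
\begin{equation}\label{udca}
x^0=0,\qquad x^{k+1}\in\arg\min_x\ \tfrac12\|Ax-y\|_2^2+\mu\|x-x^k\|_2^2+\lambda G_{x^k}(x).
\end{equation}

\begin{theo}[Recovery by unconstrained DCA]\label{upspace}
For the instances of Theorem \ref{pspace}, one can compute in polynomial time a rational $\lambda>0$ such that the following holds for $0\le\mu\le\lambda^2$. If the instance accepts, the relative error $\|x^k-x^*\|_2/\|x^*\|_2$ of (\ref{udca}) is at most $10^{-3}$ for all large $k$. Otherwise it is at least $1/4$ for all $k$. Distinguishing these cases is therefore PSPACE-hard when $\lambda$ and $\mu$ are part of the input.
\end{theo}

\begin{proof}
Choose a rational $\delta>0$ with $\kappa\delta\le\tau^5/2$ and $\delta\le10^{-3}\|x^*\|_2$. Let $\mathcal F_0=\{0\},\mathcal F_1,\mathcal F_2,\dots$ be the successive sets found in Step 3 above. It suffices to show by induction that $x^k$ is within $\delta$ of some $\bar x\in D\mathcal F_k$.

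Put $x=x^{k+1}$, and let $x''$ be the nearest solution of $Ax=y$. Apply Lemma \ref{embed}(a) to $G_{\bar x}$ and $x''$ to obtain $x'\in D\mathcal F_{k+1}$. The function $G_{x^k}-G_{\bar x}$ is linear with norm at most $\kappa\delta$. Also $G_{\bar x}$ is Lipschitz, and $\|x-x''\|_2$ is bounded by a multiple of $\|Ax-y\|_2$. Hence
\[
G_{x^k}(x)-G_{x^k}(x')\ge\tfrac12\tau^5\|x-x'\|_2-H'\|Ax-y\|_2,
\]
where $H'$ has polynomially many bits and does not depend on $k$ or $\lambda$. Compare $x$ with $x'$ in (\ref{udca}), and use $\|x'-x^k\|_2\le1$. This gives
\[
\tfrac12\lambda\tau^5\|x-x'\|_2\le\lambda^2+\lambda H'\|Ax-y\|_2-\tfrac12\|Ax-y\|_2^2\le\lambda^2\big(1+\tfrac12H'^2\big).
\]
The choice $\lambda=\delta\tau^5/(2+H'^2)$ closes the induction.
\end{proof}

\section{Comparison of Different Penalties}

Table \ref{tab} collects the results. At both ends of the TL1 family, a local minimizer is easy to find. For $l_1$ this follows from convexity. For $l_0$ and $l_p$, every basic solution is a local minimizer of (\ref{cons}), and zero is a local minimizer of (\ref{uncons}), because the slope at the origin is infinite. The finite slope of TL1 removes these automatic local minimizers. Theorem \ref{pls} shows that, for every rational $a$, the remaining ones can all be hard to find.

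For MCP the constrained problem is easy for another reason. Far along a null vector of maximal support, $P$ is locally constant on the feasible set. SCAD and capped $l_1$ are linear near the origin, so our theorems do not cover them.

\begin{table}[h]
\centering
\begin{tabular}{l|lll}
\hline
Penalty&Local minimizer of (\ref{cons})&Local minimizer of (\ref{uncons})&Recovery by (\ref{dca})\\\hline
$l_0$, $l_p$ $(p<1)$&polynomial&polynomial&not defined\\
TL1&PLS-complete&NP-hard&PSPACE-complete\\
logarithmic, PiE&PLS-hard&NP-hard&PSPACE-hard\\
MCP&polynomial&NP-hard&PSPACE-hard\\
$l_1$&polynomial&polynomial&polynomial\\\hline
\end{tabular}
\caption{Worst-case complexity for rational data and fixed rational penalty parameters. The NP-hardness entries use $\lambda=1/\kappa$.}\label{tab}
\end{table}

\section{Concluding Remarks}

We have classified the local problems behind TL1 minimization. A local minimizer of the constrained model is as hard to find as a solution of any local search problem. Predicting whether DCATL1 recovers a 2-sparse signal is as hard as any polynomial space computation. Both facts come from the quadratic term of the penalty at the origin, which governs the iteration when many solutions have nearly the same $l_1$ norm.

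These are worst-case statements, and Remark \ref{fptas} explains why the instances involve very small changes of the objective. They do not conflict with the fast convergence observed in \cite{ZX}. They show that a proof of fast convergence, or an exact recovery criterion, must use further information about the instance. It remains open whether DCATL1 reaches an exact local minimizer in polynomially many steps when both $A$ and $y$ are randomly perturbed.

\appendix
\section{Proof of Lemma \ref{gadget}}

The polytope $K_1$ contains a descending segment for each improving move of the local search. It may also have many meaningless stationary points of larger objective value. The polytope $K_0$ lies below those points and removes them. It is tilted so that its own stationary point lies above a point of $K_1$.

\medskip\noindent\emph{Normalization.} A configuration $\sigma\in\{\pm1\}^n$ encodes a string $b$, in its leading bits, and a nonnegative integer $v(\sigma)$ in binary. Let $S(\sigma)$ encode $S_0(b)$ and $V_0(S_0(b))$. Call $\sigma$ \emph{live} if $v(S(\sigma))\ge v(\sigma)+1$. If a configuration of the form $S(\sigma)$ is not live, then its string solves the instance. Fix one configuration $\sigma^0$ of this form. We may assume that it is live.

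The function $v$ extends affinely to $[-1,1]^n$. Enlarge $\Gamma\ge1$ in (\ref{lip}) so that $0\le v\le\Gamma$ on the cube and $|v(X)-v(X')|\le\Gamma\|X-X'\|_1$. Put
\[
\delta=\frac1{8\Gamma},\qquad\nu=\frac{\delta^2}3,\qquad\omega=\frac\nu{8n\Gamma},\qquad\eta=\frac{\omega^2}{4\Gamma},\qquad\beta=\frac\eta{12n}.
\]
Let $h$ be the largest power of two below $\beta$, and write $\psi=\psi_h$.

\medskip\noindent\emph{The polytopes.} Let $\mathcal Q=\{(X,Y)\in C_S:v(Y)\ge v(X)+1\}$. It contains $(\sigma,S(\sigma))$ exactly when $\sigma$ is live. Block indices are taken modulo 3. For $(X,Y)\in\mathcal Q$, the \emph{atom} $(j,X,Y)$ is the point $(U,\mu,V)\in\R^{3n}\times\R^3\times\R$ with
\[
(U_j,U_{j+1},U_{j+2})=(X,Y,0),\qquad(\mu_j,\mu_{j+1},\mu_{j+2})=(1,1,0),\qquad V=v(X).
\]
Let $\mathcal T$ be the convex hull of all atoms, which is a join of three copies of $\mathcal Q$. Let $U^0=(\sigma^0,S(\sigma^0),0)$. Define
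\begin{align*}
K_1&=\Big\{\Big(U,\ n\sum_jq_j-2\eta V\Big):(U,\mu,V)\in\mathcal T,\ \psi(\mu_j)\le q_j\le1\Big\},\\
K_0&=\Big\{\Big(U,\ \eta+\sum_{j,i}(q_{j,i}+\beta s_{j,i})\Big):\psi(U_{j,i})\le q_{j,i}\le1,\ |U_{j,i}-U^0_{j,i}|\le s_{j,i}\le2\Big\}.
\end{align*}
Both have descriptions of polynomial size, and $K_0$ has a point over every $U\in[-1,1]^{3n}$. Let $(U,r)\in K_0\cup K_1$ be stationary in their join.

\medskip\noindent\emph{Step 1: the point is not in $K_0$.} Otherwise, each $U_{j,i}$ minimizes $\psi(t)-2U_{j,i}t+\beta|t-U_{j,i}^0|$ on $[-1,1]$. If $U_{j,i}\ne U_{j,i}^0$, then by (\ref{psi}) the slope toward $U^0_{j,i}$ is at most $h-\beta<0$. So $U=U^0$ and $r\ge2n+\eta$. But $K_1$ contains the lower point $(U^0,\,2n-2\eta v(\sigma^0))$, which contradicts stationarity.

\medskip\noindent\emph{Step 2: near integrality.} The point therefore comes from some $(U,\mu,V)\in\mathcal T$. This is a convex combination of three atoms $(j,X_j,Y_j)$ with weights $\theta_j$. Thus
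\[
U_j=\theta_{j-1}Y_{j-1}+\theta_jX_j,\qquad\mu_j=\theta_{j-1}+\theta_j,\qquad|U_{j,i}|\le\mu_j .
\]
By stationarity, $r$ is at most the lowest height of $K_0$ over $U$. With (\ref{psi}), this gives
\[
\sum_{j,i}(\mu_j^2-U_{j,i}^2)\le2\eta\Gamma+\eta+3nh^2+6n\beta\le4\eta\Gamma=\omega^2 .
\]
Let $\sigma_j=\operatorname{sign}U_j$, with either sign at zero entries. Since $(\mu_j-|U_{j,i}|)^2\le\mu_j^2-U_{j,i}^2$, we obtain
\begin{equation}\label{close}
\mu_j-|U_{j,i}|=\theta_{j-1}|Y_{j-1,i}-\sigma_{j,i}|+\theta_j|X_{j,i}-\sigma_{j,i}|\le\omega .
\end{equation}

\medskip\noindent\emph{Step 3: costs of atoms.} By stationarity, $(U,\mu,V)$ minimizes the convex function
\[
(U',\mu',V')\mapsto n\sum_j\psi(\mu_j')-2\eta V'-2\ip U{U'}
\]
over $\mathcal T$. It therefore also minimizes the linear function given by some subgradient. Put $\Delta_j(X)=n\mu_j-\ip{U_j}X$, which is nonnegative on the cube. By (\ref{psi}), half of this linear function assigns to an atom the cost
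\[
\operatorname{cost}(j,X,Y)=\Delta_j(X)+\Delta_{j+1}(Y)-\eta v(X)+e_j,\qquad|e_j|\le nh<\eta/2,
\]
where $e_j$ does not depend on $(X,Y)$. Each of our three atoms that has positive weight has the least cost among all atoms.

\medskip\noindent\emph{Step 4: heavy atoms are exact.} Call $j$ \emph{heavy} if $\theta_j\ge\nu$. For heavy $j$, (\ref{close}) shows that $\|X_j-\sigma_j\|_1$ and $\|Y_j-\sigma_{j+1}\|_1$ are at most $1/(8\Gamma)$. By (\ref{lip}), $\|\sigma_{j+1}-S(\sigma_j)\|_1\le1/4$, so $\sigma_{j+1}=S(\sigma_j)$. Also $v(\sigma_{j+1})-v(\sigma_j)\ge3/4$, so $\sigma_j$ is live.

For $k\in\{j,j+1\}$, the entries of $U_k$ have modulus at least $\theta_j-\omega\ge\theta_j/2$. Hence
\begin{equation}\label{grow}
\Delta_k(X)-\Delta_k(\sigma_k)\ge\tfrac12\theta_j\|X-\sigma_k\|_1\qquad\text{for all }X\in[-1,1]^n .
\end{equation}
Since $\eta\Gamma<\nu/4\le\theta_j/4$, the atom $(j,\sigma_j,\sigma_{j+1})$ is the only cheapest atom with index $j$. So $(X_j,Y_j)=(\sigma_j,\sigma_{j+1})$.

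Not all three indices are heavy, since $v$ cannot increase around a cycle. We claim that some $j$ has $\theta_j\ge\delta/3$ and $\theta_{j-1}\le\delta\theta_j$. First try an index of largest weight. If it fails, its predecessor has weight above $\delta/3$. The third index then has weight below $\nu=\delta^2/3$, so the predecessor works. The rest of the argument is invariant under cyclic relabeling, so assume that
\[
\theta_2\ge\delta/3,\qquad\theta_1\le\delta\theta_2 .
\]
Then $2$ is heavy and $\sigma_3=S(\sigma_2)$. The entries of $U_3$ have modulus at least $1-\theta_1-\omega>1/2$. It remains to show that $\sigma_3$ is not live.

\medskip\noindent\emph{Step 5: a live $\sigma_3$ gives a cheaper atom.} Suppose that $\sigma_3$ is live, so that $(3,\sigma_3,S(\sigma_3))$ is an atom.

First we show that $\theta_3>0$ implies $(X_3,Y_3)=(\sigma_3,S(\sigma_3))$. If $3$ is heavy, this is Step 4. Otherwise $\mu_1=\theta_3+\theta_1\le2\delta\theta_2$, so $\mu_1\Gamma\le\theta_2/4$. By (\ref{grow}) and (\ref{lip}),
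\[
\operatorname{cost}(3,X_3,Y_3)-\operatorname{cost}(3,\sigma_3,S(\sigma_3))\ge\big(\tfrac12\theta_2-\mu_1\Gamma-\eta\Gamma\big)\|X_3-\sigma_3\|_1 .
\]
The coefficient is positive. So $X_3=\sigma_3$, and then $Y_3=S(\sigma_3)$. Whether or not $\theta_3>0$, we now have $U_3=\mu_3\sigma_3$ and $\Delta_3(\sigma_3)=0$. The least cost is therefore
\[
\operatorname{cost}(2,\sigma_2,\sigma_3)=\Delta_2(\sigma_2)-\eta v(\sigma_2)+e_2 .
\]

Next we show that $\theta_1=0$. Using $\Delta_1\ge0$, the constraint $v(X_1)\le v(Y_1)-1$ and (\ref{grow}), we find
\[
\operatorname{cost}(1,X_1,Y_1)\ge\Delta_2(Y_1)-\eta v(Y_1)+\eta+e_1\ge\Delta_2(\sigma_2)-\eta v(\sigma_2)+\eta+e_1 .
\]
This exceeds the least cost, so $\theta_1=0$.

It follows that $U_2=\mu_2\sigma_2$ and $U_1=\mu_1S(\sigma_3)$. The least cost is then $-\eta v(\sigma_2)+e_2$, while
\[
\operatorname{cost}(3,\sigma_3,S(\sigma_3))=-\eta v(\sigma_3)+e_3\le-\eta v(\sigma_2)-\eta+e_3
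\]
is smaller. This contradiction proves the lemma.\qed

\section{Proofs for Stationary Points (Theorems \ref{cls} and \ref{unc}(ii))}

For a rational quadratic polynomial $p$ and $z\in[0,1]^n$, let
\[
g_p(z)=\max_{z'\in[0,1]^n}\ip{\nabla p(z)}{z-z'} .
\]
Fearnley, Goldberg, Hollender and Savani \cite{FGHS2} proved that finding a KKT point of $p$ on the box, that is, a zero of $g_p$, is CLS-complete.

It is enough to find $z$ with $g_p(z)\le\xi^2$, for a suitable $\xi$ with polynomially many bits. Indeed, each $i$ then satisfies one of $z_i\le\xi$ and $\partial_ip(z)\le\xi$, and one of $1-z_i\le\xi$ and $-\partial_ip(z)\le\xi$. Select such inequalities, and minimize their common nonnegative right-hand side over the box. The value of this linear program has polynomial size, independently of $\xi$. So it is zero when $\xi$ is small, and an optimal solution is a KKT point.

In both reductions below, $z$ is a Lipschitz function of the stationary point, with a constant of polynomial bit size. The function $g_p$ is also Lipschitz. So it suffices to treat exact stationary points and then take $\epsilon$ small, clipping $z$ to the box.

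\begin{proof}[Proof of Theorem \ref{cls}]
Apply the identity $qz_iz_j=z_i^2+\frac{q^2}4z_j^2-(z_i-\frac q2z_j)^2$ to each quadratic monomial. Up to a constant, this gives
\[
p(z)=\sum_im_iz_i^2+\ip bz-\|Lz\|_2^2
\]
with rational $L$ and $m_i\ge0$. Put $m=\sum_im_i$. For a small power of two $h$, let
\[
K=\Big\{\Big(Lz,\ \sum_im_iq_i+\ip bz\Big):z\in[0,1]^n,\ \psi_h(z_i)\le q_i\le1\Big\}.
\]
Apply Lemma \ref{embed}(b) to its standard program with $\gamma=h^2$. By (\ref{proj}) and (\ref{psi}), a stationary point of (\ref{cons}) yields $z\in[0,1]^n$ such that
\[
\ip{\nabla p(z)}{z'-z}+\sum_im_i(z'_i-z_i)^2\ge-(m+1)h^2\qquad\text{for all }z'\in[0,1]^n .
\]
Take $z'=z+h(z''-z)$ with $z''$ in the box. This gives $g_p(z)\le(2m+1)h$, which is at most $\xi^2$ for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unc}(ii)]
For $w=(z,\bar z)\in\R^{2n}$ and a large number $\Lambda$, define $Q$ and $b$ by
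\[
p(z)+\Lambda\|z+\bar z-\one\|_2^2=\tfrac12w^TQw+\ip bw+\text{const}.
\]
Then $w^TQw\ge\Lambda\|w\|_2^2$ for $w\ge0$, and $\|b\|_2\le4\Lambda\sqrt n$. Use the instance (\ref{near}), and write a stationary point as $x=\tau^2w$, where $w\ge0$. By (\ref{copos}), $\|w\|_2\le4\sqrt n$.

Divide (\ref{compl}) by $\tau^3$. This gives $Qw+b+e\ge0$, with equality on the support of $w$, where $e=O(\tau)$. Choose $\tau$ so that $\|e\|_\infty\le1/\Lambda$. With $s_i=2\Lambda(z_i+\bar z_i-1)$, the two entries of $Qw+b$ for index $i$ are $\partial_ip(z)+s_i$ and $s_i$.

Since $s_i\ge-1/\Lambda$, one of $z_i$ and $\bar z_i$ is positive. The corresponding equality gives $|s_i|\le|\partial_ip(z)|+1/\Lambda$. So $z_i+\bar z_i=1+O(1/\Lambda)$, with a constant that depends only on $p$. Moreover, $z_i>0$ implies $\partial_ip(z)\le2/\Lambda$, and $\bar z_i>0$ implies $\partial_ip(z)\ge-2/\Lambda$. After $z$ is clipped to the box, $g_p(z)=O(1/\Lambda)$. This is at most $\xi^2$ for large $\Lambda$.
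\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AZ} A. A. Ahmadi and J. Zhang, On the complexity of finding a local minimizer of a quadratic function over a polytope, Math. Program. 195 (2022).
\bibitem{Bal} E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1998).
\bibitem{BN} A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001).
\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao, Stable signal recovery from incomplete and inaccurate measurements, Comm. Pure Appl. Math. 59 (2006).
\bibitem{CWB} E. Cand\`es, M. Wakin and S. Boyd, Enhancing sparsity by reweighted $\ell_1$ minimization, J. Fourier Anal. Appl. 14 (2008).
\bibitem{CGW} Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye and H. Yin, Strong NP-hardness for sparse optimization with concave penalty functions, ICML 2017; arXiv:1501.00622.
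\bibitem{CDD} A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, J. Amer. Math. Soc. 22 (2009).
\bibitem{Don} D. Donoho, Compressed sensing, IEEE Trans. Inform. Theory 52 (2006).
\bibitem{FGHS1} J. Fearnley, P. Goldberg, A. Hollender and R. Savani, The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS, J. ACM 70 (2023).
\bibitem{FGHS2} J. Fearnley, P. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, STOC 2024.
\bibitem{FS} J. Fearnley and R. Savani, The complexity of the simplex method, STOC 2015.
\bibitem{GJY} D. Ge, X. J. Jiang and Y. Ye, A note on the complexity of $L_p$ minimization, Math. Program. 129 (2011).
\bibitem{Hof} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952).
\bibitem{JPY} D. Johnson, C. Papadimitriou and M. Yannakakis, How easy is local search?, J. Comput. System Sci. 37 (1988).
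\bibitem{KP} V. Kaibel and K. Pashkovich, Constructing extended formulations from reflection relations, IPCO 2011.
\bibitem{KXAH} M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm, arXiv:1111.1396.
\bibitem{LF} J. Lv and Y. Fan, A unified approach to model selection and sparse recovery using regularized least squares, Ann. Statist. 37 (2009).
\bibitem{MS} T. Motzkin and E. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, Canad. J. Math. 17 (1965).
\bibitem{MK} K. Murty and S. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, Math. Program. 39 (1987).
\bibitem{Nat} B. K. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. 24 (1995).
\bibitem{PL} T. Pham Dinh and H. A. Le Thi, Convex analysis approach to d.c. programming: theory, algorithms and applications, Acta Math. Vietnam. 22 (1997).
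\bibitem{RW} T. Roughgarden and J. Wang, The complexity of the $k$-means method, ESA 2016.
\bibitem{Sch} A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.
\bibitem{TW} H. Tran and C. Webster, A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations, arXiv:1710.07348.
\bibitem{Yan} M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991).
\bibitem{YX} P. Yin and J. Xin, Iterative $\ell_1$ minimization for non-convex compressed sensing, arXiv:1604.07924.
\bibitem{MCP} C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010).
\bibitem{ZX} S. Zhang and J. Xin, Minimization of transformed $L_1$ penalty: theory, difference of convex function algorithm, and robust application in compressed sensing, Math. Program. 169 (2018); arXiv:1411.5735.
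\end{thebibliography}
\end{document}
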